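# Level methods that adapt to an unknown norm

Claude

*Autonomous unpublished manuscript*

We construct two level-type bundle methods for convex problems whose solution lies in a known Euclidean ball. Neither method is told in which norm the data are regular. Each satisfies an efficiency estimate for all norms at once, expressed through the volumes spanned by dual unit vectors. The first method treats Lipschitz minimization, functional constraints, saddle points and bounded monotone variational inequalities. The second treats unconstrained minimization with a Hölder continuous gradient of unknown exponent.

For minimization we also prove lower bounds for deterministic methods that do know the norm. For every norm given by a quadratic form, the bounds match up to absolute constants. For every other norm they match up to a doubly logarithmic factor in the number of oracle calls and, in the smooth case, a logarithmic factor in the accuracy. Only oracle calls are counted, and the auxiliary convex programs are solved exactly.

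**Key words:** nonsmooth optimization, level methods, variable metric, oracle complexity, variational inequalities.

## 0. Introduction

**0.1.** Let a convex function $f$, given by a first-order oracle, be minimized over a convex subset of the ball $\{|x|\le R\}\subset\mathbb R^n$. The level method of Lemaréchal, Nemirovskii and Nesterov [LNN 1991] projects each iterate onto a level set of the cutting-plane model. After $N$ steps its error is
$$O(LR/\sqrt N), \tag{0.1}$$
where $L$ bounds the length of the subgradients. The method does not need to know $L$, and the same principle solves saddle-point problems, constrained problems and variational inequalities.

The Euclidean norm has two roles in (0.1). It measures the distance to the solution, and it measures the subgradients. The second role is the more arbitrary one. Subgradients are often long in a few directions and short in the others, and the user does not know which are which. Estimate (0.1) takes no advantage of this. Space dilation [Sh. 1985] and variable metric bundle methods [LS 1997] were designed to discover such structure during the run.

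This raises two questions. How much can be gained by knowing the norm in which $f$ is regular? And how much of that gain is available without knowing it? We show that essentially all of it is.

**0.2.** Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $G$ be the unit ball of its dual $\|\cdot\|_*$. Lipschitz and Hölder constants are absorbed into the norm. Write $\operatorname{vol}(g_1,\dots,g_k)$ for the $k$-dimensional Euclidean volume of the parallelepiped with edges $g_i$, and set
$$v_k=\max_{g_1,\dots,g_k\in G}\operatorname{vol}(g_1,\dots,g_k)^{1/k},\qquad 
\rho_N=R\max_{1\le k\le n}\frac{e^{-N/k}\,v_k}{\sqrt k}. \tag{0.2}$$
Thus $L=v_1$ is the Euclidean radius of $G$, and $\rho_N$ decreases in $N=1,2,\dots$. The problems named below are defined in Section 1.

**Theorem 1.** *Consider (Min), (Sad), (CMin) or (Var) on a closed convex set $Q\subset\{|x|\le R\}$. The method of Section 3 uses only $Q$, $R$ and $\varepsilon$. For every norm such that the vectors returned by the oracle lie in $G$, and every $N$ with*
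$$14\rho_N\le\varepsilon,$$
*it stops with an $\varepsilon$-solution after at most $128N$ oracle calls.*

For $0<\nu\le1$, let $\mathcal F_\nu$ be the class of differentiable convex functions on $\mathbb R^n$ that have a minimizer in $\{|x|\le R\}$ and satisfy
$$\|f'(x)-f'(y)\|_*\le\|x-y\|^\nu .$$
Let $\mathcal F_0$ be the class of convex functions with such a minimizer and with all subgradients in $G$.

**Theorem 2.** *The method of Section 4 uses only $R$ and $\varepsilon$. For every norm and every $\nu\in(0,1]$ such that $f\in\mathcal F_\nu$, and every $N$ with*
$$2\,(28\rho_N)^{1+\nu}N^{-\nu}\le\varepsilon,$$
*it stops with an $\varepsilon$-minimizer after at most $2800N$ oracle calls.*

Let $e_T$ be the infimum, over deterministic first-order methods, of the worst-case error on $\mathcal F_\nu$ after $T$ calls. These methods may know the norm and $\nu$, and may call the oracle anywhere. Their output counts as the last call.

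**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $0\le\nu\le1$.*

*(a) If $G$ is an ellipsoid, then $e_T\ge c\,\rho_{3T}^{1+\nu}\,T^{-\nu}$.*

*(b) For any norm, put $\Lambda_N=1+\ln(LR/\rho_N)$. If $20T(1+\ln\Lambda_N)\le N$, then*
$$e_T\ge c\,\rho_N^{1+\nu}\,\big(T(2+\ln T)\big)^{-\nu}.$$

*(c) For any norm and $\nu=0$, if $e_T\le AT^{-\alpha}$ for all $T$, with $\alpha>0$, then $\rho_N\le C_\alpha AN^{-\alpha}$ for all $N$. Here $C_\alpha$ depends on $\alpha$ only.*

By (a), knowing the best preconditioner is worth only absolute constants in the worst case. For Lipschitz minimization on a ball, (b) shows that knowing an arbitrary norm saves at most a factor $O(\ln\ln(LR/\varepsilon))$ in calls, up to a constant change of $\varepsilon$. By (c), it never improves a power rate.

Here are two consequences, derived in Section 6. If the subgradients lie in an unknown ellipsoid with semi-axes $k^{-\alpha}$, $k=1,\dots,n$, the error is $O(RN^{-1/2-\alpha})$. If $f''(x)\preceq A$ everywhere for an unknown matrix $A$, the error is $O(R^2\operatorname{tr}A/N^3)$. Neither constant depends on $n$.

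**0.3.** The basic step replaces the projection of the level method. Among the ellipsoids contained in a level set of the model, we take the one closest to a fixed ball in the sense of Gaussian relative entropy. The oracle is called at its centre. In effect each cut receives its own level, determined by the width of the ellipsoid across it.

A cut through the centre increases the entropy by at least $1/8$, whatever its direction. On the other hand, while the gap is large, the level set contains an ellipsoid whose entropy is bounded by a Gram determinant of the cuts. The norm is used only to estimate this determinant, so the method need not know it.

The smooth method has descent steps, null steps and metric steps. When a descent attempt fails although the gradient is large, the difference of two gradients gives a rank-one update that doubles the determinant of the metric. The same determinant estimate limits the number of these updates.

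**0.4.** The truncated model, its gap and the reduction of several problems to that gap come from [LNN 1991]. Our centre is a regularized form of that in the method of inscribed ellipsoids [TKE 1988], and Lemma 2.1 is the counterpart of its volume inequality. An auxiliary problem of the same form is used for classification in [CMP 2009]. Gram determinants appear in the mistake bounds of [CCG 2005], and (0.2) has the form of the entropy numbers of a diagonal operator [GKS 1987].

Methods combining (0.1) with a dimension-dependent linear rate are given in [RN 2023]; see also [OC 2026] for optimal bounds across all dimensions. Adaptation to the Hölder exponent in a given norm is due to [La. 2015] and [Ne. 2015]. We borrow the accelerated level scheme from [La. 2015], and dilation along gradient differences from [Sh. 1985].

Full-matrix AdaGrad [DHS 2011] does adapt to the subgradients. Its guarantee is a regret bound, however, and for subgradients of length $L$ it is never better than (0.1). For smooth functions, the quasi-Newton method of [JM 2023] has rate $\min\{N^{-2},\sqrt{n\ln N}\,N^{-5/2}\}$, which improves on $N^{-2}$ only when $N>n$. Rates governed by the spectrum are classical for quadratics [AL 1986], and are studied under further assumptions on the Hessian in [LZ 2023]. Theorem 2 needs no second derivative.

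The recent papers [BGMM 2026] and [LG 2026] treat domains that do not match the norm of the objective, with both geometries known. They cover domains, such as the $\ell_1$-ball, on which we claim no optimality. To our knowledge, no earlier method is known to be nearly optimal for all norms simultaneously.

**0.5.** Our optimality statements concern minimization, deterministic methods, and localization by a Euclidean ball (or a known ellipsoid, after a change of variables). We do not know whether the logarithms in Theorem 3(b) can be removed. The steps are more expensive than the quadratic programs of [LNN 1991]. We have not optimized the constants and report no experiments.

**Main notations.** $|\cdot|$ is the Euclidean norm. For $C\succ0$, $E(m,C)=\{m+C^{1/2}u:\ |u|\le1\}$. This ellipsoid has support function $a\mapsto a^Tm+(a^TCa)^{1/2}$.

## 1. Problems

In the first four problems, $Q$ is a nonempty closed convex subset of $\{|x|\le R\}$, and approximate solutions belong to $Q$. An *$\varepsilon$-solution* is a point whose accuracy measure is at most $\varepsilon$.

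**(Min)** *Minimize a convex function $f$ on $Q$.*

Oracle: $f(x)$ and a subgradient $f'(x)\in G$.

Accuracy measure: $f(x)-\min_Qf$.

**(Sad)** *Find a saddle point of a convex-concave function $f(y,z)$ on $Q=Y\times Z$.*

Oracle: $(f'_y,-f'_z)\in G$.

Accuracy measure: $\max_Zf(y,\cdot)-\min_Yf(\cdot,z)$.

**(CMin)** *Minimize $f$ on $Q$ subject to $h\le0$.* Both functions are convex and the problem is feasible. No Slater condition is imposed.

Oracle: $f(x)$, $h(x)$ and subgradients $f'(x),h'(x)\in G$.

Accuracy measure: $\max\{f(x)-f^*,h(x)\}$, where $f^*$ is the optimal value.

**(Var)** *Solve the variational inequality of a monotone operator $F$ on $Q$.*

Oracle: $F(x)\in G$.

Accuracy measure: $\sup_{y\in Q}F(y)^T(x-y)$.

**(SMin)** *Minimize $f\in\mathcal F_\nu$ on $\mathbb R^n$, where $0<\nu\le1$.*

Oracle: $f(x)$ and $f'(x)$.

Accuracy measure: $f(x)-\min f$.

## 2. Centres of level sets

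### 2.1. Notation

Fix an integer $N\ge1$ and a nonempty closed convex set $Q$, possibly $\mathbb R^n$. Put $\sigma^2=R^2/N$.

*Cost of an ellipsoid:*
$$\Omega(m,C)=\sigma^{-2}\big(|m|^2+\operatorname{tr}C\big)-n-\ln\det(\sigma^{-2}C)\ \ge0 .$$

*Admissible ellipsoid* for a polyhedron $K$: an ellipsoid $E(m,C)\subset K$ with $m\in Q$.

*Cost of $K$:* the least cost $\omega(K)$ of an admissible ellipsoid, or $+\infty$ if there is none.

*Centre of $K$:* the centre of the admissible ellipsoid of least cost.

**Remark 2.1.1.** Put $B=C^{1/2}$. Inclusion in a halfspace $\{g^Tx\le b\}$ reads $g^Tm+|Bg|\le b$, which is convex in $(m,B,b)$. The cost is strictly convex in $(m,B)$ and has compact sublevel sets. Hence, when $\omega(K)<\infty$, the optimal ellipsoid exists, is unique and solves a convex program.

By uniqueness and symmetry, $B=\sigma I$ on the orthogonal complement of the normals of $K$. The order of the matrix variable is therefore at most the number of cuts.

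**Remark 2.1.2.** If $|x|\le R$ and $H\succeq\sigma^{-2}I$, then
$$\Omega(x,H^{-1})\le N+\ln\det(\sigma^2H). \tag{2.1}$$

### 2.2. Three lemmas

**Lemma 2.1.** *If $m$ is the centre of $K$ and $g\ne0$, then*
$$\omega\big(K\cap\{x:\ g^T(x-m)\le0\}\big)\ge\omega(K)+\tfrac18 .$$

*Proof.* Let $E(m,C)$ be optimal for $K$, and let $E(m',C')$ be admissible for the smaller set. Diagonalize $C$ and $C'$ simultaneously by congruence and rescale the axes. This gives
$$C=P(I+Y)^2P^T,\qquad C'=P(I-Y)^2P^T,$$
with $P$ invertible, $Y$ diagonal and $\theta=\max_i|Y_{ii}|<1$. Define
$$\bar m=\frac{m+m'}2,\qquad d=\frac{m-m'}2,\qquad \bar C=P\big(I-\tfrac12Y^2\big)P^T+\tfrac13dd^T .$$

1) *$E(\bar m,\bar C)$ is admissible for $K$.* Take a direction $a$, scaled so that $b=P^Ta$ has length 1. Put $p=a^Td$ and $q=b^TYb$. Since $|(I\pm Y)b|\ge1\pm q$, the larger of the support functions of $E(m,C)$ and $E(m',C')$ at $a$ is at least
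$$a^T\bar m+1+|p+q| .$$
The Cauchy inequality gives $q^2\le|Yb|^2$ and $p^2\le3\big((p+q)^2+q^2/2\big)$. Therefore
$$a^T\bar Ca=1-\tfrac12|Yb|^2+\tfrac13p^2\le1+(p+q)^2 .$$
So $E(\bar m,\bar C)$ lies in the convex hull of the two ellipsoids, hence in $K$. Also $\bar m\in Q$.

2) *The quadratic part of the cost is at most the average.* Indeed,
$$|\bar m|^2+\operatorname{tr}\bar C\le|\bar m|^2+|d|^2+\operatorname{tr}P(I+Y^2)P^T=\tfrac12\big(|m|^2+\operatorname{tr}C+|m'|^2+\operatorname{tr}C'\big).$$

3) *The determinant gains a fixed factor.* The point $m$ is not interior to $E(m',C')$. Thus $|(I-Y)^{-1}P^{-1}(2d)|\ge1$, and so $|P^{-1}d|\ge(1-\theta)/2$. The formula for a rank-one update gives
$$\frac{\det\bar C}{\sqrt{\det C\det C'}}\ge\frac{\det(I-Y^2/2)}{\det(I-Y^2)}\Big(1+\frac{|P^{-1}d|^2}3\Big)\ge\Big(1+\frac{\theta^2}2\Big)\Big(1+\frac{(1-\theta)^2}{12}\Big)\ge\frac{15}{14}.$$

By optimality of $(m,C)$ and steps 1)–3),
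$$\Omega(m,C)\le\Omega(\bar m,\bar C)\le\tfrac12\big(\Omega(m,C)+\Omega(m',C')\big)-\ln\tfrac{15}{14}.$$
The lemma follows because $2\ln\frac{15}{14}>\frac18$. ∎

**Lemma 2.2.** *If $M\le32N$ and $\|u_i\|_*\le1/(14\rho_N)$ for $i=1,\dots,M$, then*
$$\ln\det\Big(I+\sigma^2\sum_iu_iu_i^T\Big)<3N .$$

*Proof.* Expansion in principal minors of the Gram matrix shows that the determinant equals
$$1+\sum_{\emptyset\ne S\subset\{1,\dots,M\}}\sigma^{2|S|}\operatorname{vol}(u_i:\ i\in S)^2 .$$
By (0.2), $\sigma v_k\le\rho_N\,e^{N/k}\sqrt{k/N}$. The sets of size $k$ therefore contribute at most
$$\Big(\frac{32eN}k\Big)^k e^{2N}\Big(\frac k{196N}\Big)^k\le e^{2N}2^{-k}.$$
The determinant is thus at most $1+e^{2N}<e^{3N}$. ∎

A *central process* starts from $K_0=\mathbb R^n$. At step $i$ it takes the centre $x_i$ of $K_{i-1}$, receives a vector $g_i\neq0$, and puts
$$K_i=K_{i-1}\cap\{x:\ g_i^T(x-x_i)\le0\}.$$

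**Lemma 2.3.** *Suppose a central process makes $32N$ steps. For each $x\in Q$ with $|x|\le R$, there is an $i\le32N$ such that*
$$g_i^T(x_i-x)<14\rho_N\|g_i\|_* .$$

*Proof.* Otherwise all the numbers $\beta_i=g_i^T(x_i-x)$ are positive, and the vectors $u_i=g_i/\beta_i$ satisfy the hypothesis of Lemma 2.2. Put
$$H=\sigma^{-2}I+\sum_i u_iu_i^T .$$
Then $g_i^TH^{-1}g_i\le\beta_i^2$ for every $i$, so $E(x,H^{-1})$ is admissible for $K_{32N}$. By (2.1) and Lemma 2.2 its cost is below $4N$. But Lemma 2.1 gives $\omega(K_{32N})\ge4N$. ∎

## 3. A method for (Min), (Sad), (CMin) and (Var)

### A. Description of the Ellipsoidal Level Method

**Parameters:** $R$ and $\varepsilon>0$.

The method runs in cycles with $N=1,2,4,\dots$. Each cycle is a new central process of at most $32N$ steps.

**$i$-th step of a cycle:**

1) Compute the centre $x_i$ of $K_{i-1}$ and call the oracle there.

2) For (Min), (Sad) and (Var), let $g_i$ be the vector returned. For (CMin), use Polyak's switching rule [Po. 1967]: $g_i=h'(x_i)$ if $h(x_i)>\varepsilon$, and $g_i=f'(x_i)$ otherwise.

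3) Compute the truncated gap
$$\delta(i)=\max_{x\in Q}\ \min_{j\le i}\ g_j^T(x_j-x).$$
If $\delta(i)\le\varepsilon$, stop. Otherwise form $K_i$.

**Output.** By the minimax theorem, there are convex weights $r_j$ with
$$\max_{x\in Q}\sum_jr_j\,g_j^T(x_j-x)=\delta(i). \tag{3.1}$$
For (Min), (Sad) and (Var), return $\sum r_jx_j$. For (CMin), return the point with the least value of $f$ among the $x_j$ with $h(x_j)\le\varepsilon$.

### B. Efficiency estimate: proof of Theorem 1

**B.1.** If $\delta(i)>\varepsilon$, then $g_i\ne0$ and some point of $Q$ is interior to $K_i$. The next centre therefore exists.

**B.2.** The output is an $\varepsilon$-solution. For the first three problems this is the argument of [LNN 1991]. The quantity $g_j^T(x_j-x)$ is at least

- $f(x_j)-f(x)$ for (Min);
- $f(y_j,z)-f(y,z_j)$ for (Sad), where $x=(y,z)$;
- $F(x)^T(x_j-x)$ for (Var).

Average these bounds with the weights $r_j$, and use convexity and (3.1).

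For (CMin), let $x^*$ be optimal. Some $j$ has $g_j^T(x_j-x^*)\le\varepsilon$. If $h(x_j)>\varepsilon$, this quantity would be at least $h(x_j)-h(x^*)>\varepsilon$. Hence $h(x_j)\le\varepsilon$, $g_j=f'(x_j)$, and $f(x_j)\le f^*+\varepsilon$.

**B.3.** Let $14\rho_N\le\varepsilon$, and let $N'\in[N,2N)$ be a power of two. Since $\|g_j\|_*\le1$, Lemma 2.3 shows that the cycle with parameter $N'$ cannot end with a gap above $\varepsilon$. The total number of calls is at most $32(2N'-1)<128N$. ∎

## 4. A method for (SMin)

### 4.1. Notation

In this section $Q=\mathbb R^n$, and $x^*$ is a minimizer of $f$ with $|x^*|\le R$. The method maintains the following objects.

*Current point:* $\bar x$. Its error $f(\bar x)-f(x^*)$, which the method does not know, is denoted by $e(\bar x)$.

*Metric:* a matrix $H\succeq\sigma^{-2}I$.

*Bundle:* a finite set of affine functions $\ell$.

*Level sets and their cost:*
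$$K(t)=\{x:\ \ell(x)\le-t\ \text{ for all }\ell\text{ in the bundle}\},\qquad \omega(t)=\omega(K(t)).$$

**Remark 4.1.1.** The function $\omega(t)$ is nonnegative and nondecreasing. By Remark 2.1.1 it is convex. It vanishes for the empty bundle.

**Remark 4.1.2.** If $w=f'(x)-f'(y)$ and $t=w^T(x-y)>0$, then
$$\|w\|_*\le2\,t^{\nu/(1+\nu)}. \tag{4.1}$$

□ The convex function $\psi(\cdot)=f(\cdot)-f'(y)^T(\cdot)$ is minimal at $y$ and has gradient $w$ at $x$. For every vector $a$,
$$\psi(x)-t\le\psi(y)\le\psi(x-a)\le\psi(x)-w^Ta+\|a\|^{1+\nu}.$$
Now maximize $w^Ta$ over $\|a\|=t^{1/(1+\nu)}$. ∎

### 4.2. Accelerated Ellipsoidal Level Method

#### A. Description

**Parameters:** $R$ and $\varepsilon>0$.

The method runs in cycles with $N=8^J$, $J=0,1,\dots$. If the oracle ever returns a zero gradient, the method stops at that point.

**Initialization of a cycle:** make $32N$ steps of a central process with $g_i=f'(x_i)$, and let $\bar x$ be the best point found. (The centres exist, since a cut through an interior point leaves a nonempty interior.) Then start with an empty bundle, $H=\sigma^{-2}I$ and phase number $j=J$.

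**Step in phase $j$.** Put
$$D=8^j\varepsilon,\qquad\Delta=4^j\varepsilon,\qquad\tau=4^j/N .$$

1) Let $z$ be the centre of $K(\Delta)$. Call the oracle at $y=(1-\tau)\bar x+\tau z$, and set
$$g=f'(y),\quad\gamma=(g^TH^{-1}g)^{1/2},\quad d=-H^{-1}g/\gamma,\quad\beta=\Delta+\frac{f(y)-f(\bar x)}\tau .$$
Call the oracle at $y^+=y+\tau d$.

2) *Descent step.* If $f(y^+)\le f(\bar x)-\tau\Delta/2$, replace $\bar x$ by $y^+$.

3) *Metric step.* Otherwise, if $\gamma>\beta$, put
$$w=f'(y^+)-g,\qquad u=w/(w^Td),$$
and replace $H$ by $H+uu^T$.

4) *Null step.* Otherwise add $\ell(x)=g^T(x-z)-\Delta$ to the bundle. If now $\omega(D)\ge4N$, remove $\ell$ again and end the phase. When phase $j>0$ ends, pass to phase $j-1$. When phase 0 ends, stop and return $\bar x$.

The cycle is abandoned as soon as $\ln\det(\sigma^2H)\ge3N$, or after $134N$ steps.

#### B. Efficiency estimate: proof of Theorem 2

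**B.1.** *The steps are well defined.* Between steps we always have
$$\omega(D)<4N, \tag{4.2}$$
because a cut violating this inequality is removed and $D$ only decreases. Since $\Delta\le D$, the centre $z$ exists.

At a metric step, convexity and the failure of the descent test give
$$\tau f'(y^+)^Td\ge f(y^+)-f(y)>\tau(\Delta/2-\beta).$$
Since $g^Td=-\gamma<-\beta$, it follows that
$$w^Td>\Delta/2 . \tag{4.3}$$

**B.2.** *In any cycle, a phase can end only when $e(\bar x)<D$.* At every step,
$$f(y)+\tau g^T(x^*-z)\le f\big((1-\tau)\bar x+\tau x^*\big)\le f(\bar x)-\tau e(\bar x).$$
At a null step this reads $\ell(x^*)\le-e(\bar x)-\beta$. As $\gamma\le\beta$, we get
$$\ell\le-e(\bar x)\quad\text{on }E(x^*,H^{-1}).$$
This remains true afterwards, since $H$ increases and $e(\bar x)$ decreases. Hence, with the newest cut included, (2.1) gives
$$\omega(e(\bar x))\le N+\ln\det(\sigma^2H)<4N .$$
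So $\omega(D)\ge4N$ implies $e(\bar x)<D$. In particular, any point returned is an $\varepsilon$-minimizer.

In B.3–B.6 we consider a cycle whose parameter satisfies
$$2\,(28\rho_N)^{1+\nu}\le\varepsilon N^\nu, \tag{4.4}$$
and show that it is not abandoned.

**B.3.** *The initial error is at most $8^J\varepsilon$.* Apply Lemma 2.3 with $x=x^*$, and put $t=g_i^T(x_i-x^*)$ for the index it provides. If $t>0$, then (4.1) with $y=x^*$ gives $t<28\rho_N\,t^{\nu/(1+\nu)}$. In all cases, therefore,
$$e(\bar x)\le t\le(28\rho_N)^{1+\nu}\le\varepsilon N .$$

**B.4.** *There are fewer than $32N$ descent steps.* By B.2 and B.3, phase $j$ begins with an error of at most $8D$. Each descent step gains at least $\tau\Delta/2$. Phase $j$ thus contains at most
$$\frac{16D}{\tau\Delta}=16N\,2^{-j}$$
descent steps. Sum over $j$.

**B.5.** *There are fewer than $5N$ metric steps, and $\ln\det(\sigma^2H)$ stays below $3N$.* We have $\Delta\tau^{-\nu}=4^{j(1-\nu)}\varepsilon N^\nu\ge\varepsilon N^\nu$. By (4.1), (4.3) and (4.4),
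$$\|u\|_*\le\frac{2(\tau\,w^Td)^{\nu/(1+\nu)}}{w^Td}\le2\Big(\frac{2\tau^\nu}\Delta\Big)^{1/(1+\nu)}\le\frac1{14\rho_N}.$$
By Lemma 2.2, $\ln\det(\sigma^2H)<3N$ throughout the first $5N$ metric steps.

On the other hand, $u^Td=1$ and $d^THd=1$, so $u^TH^{-1}u\ge1$. Each metric step therefore at least doubles $\det H$. Since $5\ln2>3$, there cannot be $5N$ of them.

**B.6.** *There are fewer than $97N$ null steps.* Let $n_j$ be the number of cuts kept in phase $j$. Let $\omega_j^-$ and $\omega_j^+$ be the function $\omega(\cdot)$ at the beginning and at the end of that phase; for an unfinished phase, use the current bundle. Each kept cut passes through the centre of $K(\Delta)$, so Lemma 2.1 gives
$$\omega_j^+(\Delta)\ge\omega_j^-(\Delta)+n_j/8\ge\omega_j^-(0)+n_j/8 .$$
Since $\Delta=2^{-j}D$, convexity of $\omega_j^+$ and (4.2) give
$$\omega_j^+(\Delta)\le\omega_j^+(0)+4N\,2^{-j}.$$
Consequently
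$$n_j/8\le\omega_j^+(0)-\omega_j^-(0)+4N\,2^{-j}.$$
The differences telescope, and the last value of $\omega(0)$ is below $4N$. Hence $\sum n_j<96N$. In addition, at most $J+1\le N$ cuts are removed.

**B.7.** By B.4–B.6, a cycle satisfying (4.4) stops the method in fewer than $134N$ steps. Any cycle uses at most $32N+2\cdot134N=300N$ calls. If (4.4) holds for some $N$, it holds for the power of eight $N'\in[N,8N)$. The total number of calls is then at most $300\cdot\frac87N'<2800N$. ∎

## 5. Lower bounds

### 5.1. A resisting oracle

The next lemma combines the bisection construction of [NYu 1983] with local smoothing in the manner of [GN 2015].

**Lemma 5.1.** *Let $g_1,\dots,g_k\in G$ and $\Gamma x=(g_i^Tx)_{i\le k}$. Suppose that the image of $\{|x|\le R\}$ under $\Gamma$ contains the box $\prod[-a_i,a_i]$. For $\delta>0$, let $b_i$ be the number of integers $l\ge0$ with $16^{-l}a_i\ge3\delta$. If $1\le T\le\sum b_i$, then*
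$$e_T\ge\frac{\delta^{1+\nu}}{480\,(pT)^\nu},\qquad p=2+\ln T .$$
*If moreover $|\Gamma x|\le\|x\|$ for all $x$, one may take $p=2$.*

Note that $b_i\ge\log_{16}\big(a_i/(3\delta)\big)$.

*Proof.* After deleting coordinates we may assume $k\le T$.

1) *Construction.* For each coordinate keep a triple $(c_i,w_i,r_i)$, initially $(0,1,a_i/3)$. Call $i$ *available* while $w_ir_i\ge\delta$, and put
$$\phi_i(y)=w_i\big(|y_i-c_i|+r_i\big).$$
At the $t$-th query $x_t$, let $y^t=\Gamma x_t$. Choose an available $i$ maximizing $\phi_i(y^t)$, and a sign $\xi$ with $\xi(y^t_i-c_i)\ge0$. Define
$$\ell_t(y)=w_i\big(\xi(y_i-c_i)+r_i\big),$$
and replace the triple by $(c_i-2\xi r_i,\ w_i/4,\ r_i/4)$. Coordinate $i$ can be chosen $b_i$ times, so $T$ steps are possible.

An update decreases $\phi_i$ pointwise, and each new $\ell_t$ is at most the $\phi_i$ from which it is made. Therefore
$$\ell_t(y^t)\ge\delta,\qquad\ell_s(y^t)\le\ell_t(y^t)\quad(s>t). \tag{5.1}$$
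Let $y^*$ be the final vector $(c_i)$. Summing geometric series gives $|y_i^*|\le8a_i/9$. With the values of $w_i,r_i$ at step $t$, it also gives
$$\ell_t(y^*)\le w_i\big(-2r_i+\tfrac23r_i+r_i\big)\le-\delta/3 .$$

Set
$$\Phi_t=\max\Big\{-\delta/3,\ \max_{s\le t}\,(\ell_s-s\delta/T)\Big\}.$$
These functions are convex and 1-Lipschitz for $\|\cdot\|_\infty$. The minimum of $\Phi_T$ is $-\delta/3$, attained at $y^*$. By (5.1), $\Phi_T(y^t)\ge0$, and $\Phi_T=\Phi_t$ on the set $\|y-y^t\|_\infty\le\delta/(2T)$.

2) *Smoothing.* Let $\eta=\delta/(8T)$ and
$$\psi_t(x)=\min_{u\in\mathbb R^k}\Big\{\Phi_t(\Gamma x+u)+\frac{\|u\|_p^2}{2\eta}\Big\}.$$
A minimizing $u$ has $\|u\|_\infty\le\|u\|_p\le2\eta$. Hence $\psi_t=\psi_T$ near $x_t$. Moreover,
$$\Phi_T(\Gamma x)-\eta/2\le\psi_T(x)\le\Phi_T(\Gamma x).$$
The function $\psi_T$ attains its minimum $-\delta/3$ at a preimage of $y^*$ in the ball. Every $x_t$ thus has error at least $\delta/3-\eta/2\ge\delta/4$ for $\psi_T$.

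3) *Regularity.* The function $\psi_T$ is convex and 1-Lipschitz for $\|\cdot\|$. For $p\ge2$, the gradient of $\frac12\|\cdot\|_p^2$ is $(p-1)$-Lipschitz with respect to $\|\cdot\|_p$, and infimal convolution with a convex function preserves this bound. Also $\|\Gamma x\|_p\le e\|x\|$ for either choice of $p$.

Hence $\psi_T'$ is $M$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, where $M=60pT/\delta\ge e^2p/\eta$. It follows that
$$\|\psi_T'(x)-\psi_T'(x')\|_*\le\min\{2,\ M\|x-x'\|\}\le2M^\nu\|x-x'\|^\nu .$$
So $f=\psi_T/(2M^\nu)$ belongs to $\mathcal F_\nu$. Answer the $t$-th query according to $\psi_t/(2M^\nu)$. These answers agree with $f$, and every query has error at least $\delta/(8M^\nu)$. ∎

### 5.2. Finding a box

We use restricted invertibility in the following form [SS 2012, Theorem 2, for the identity operator and $\epsilon=1/2$]. *If $q_1,\dots,q_k\in\mathbb R^j$ and $\sum q_iq_i^T=I$, there is a set $S$ of $\lfloor j/4\rfloor$ indices such that*
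$$\Big|\sum_{i\in S}t_iq_i\Big|^2\ge\frac j{4k}\sum_{i\in S}t_i^2\quad\text{for all }t .$$
For $j<4$, the same inequality holds when $S$ consists of the index of a longest $q_i$. So it always holds for some $S$ with $j/7\le|S|\le j$.

**Lemma 5.2.** *Let the matrix with columns $g_1,\dots,g_k$ have singular values $s_1\ge\dots\ge s_k>0$. For every $j\le k$ there is a set $S$ of at least $j/7$ indices such that the image of $\{|x|\le R\}$ under $x\mapsto(g_i^Tx)_{i\in S}$ contains the cube $[-a,a]^S$, where*
$$a=\frac{Rs_j}{2\sqrt k}.$$

*Proof.* Let the columns of $U$ be the first $j$ left singular vectors, and put
$$q_i=\operatorname{diag}(s_1,\dots,s_j)^{-1}U^Tg_i .$$
Then $\sum q_iq_i^T=I$, and $|\sum t_ig_i|\ge s_j|\sum t_iq_i|$ for all $t$. For the set $S$ above, the least singular value of $(g_i)_{i\in S}$ is therefore at least $\frac12s_j\sqrt{j/k}$. The image contains the centred Euclidean ball of radius $a\sqrt j$. That ball contains the cube, because $|S|\le j$. ∎

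### 5.3. Proof of Theorem 3

**(a)** Let $s_1\ge\dots\ge s_n$ be the semi-axes of $G$, so that $v_k=(s_1\cdots s_k)^{1/k}$. Let $k$ attain the maximum defining $\rho_{3T}$, and let $g_1,\dots,g_k$ be the first $k$ semi-axis vectors. Then $|\Gamma x|\le\|x\|$, and the image of the ball contains the box with $a_i=Rs_i/\sqrt k$. For $\delta=\rho_{3T}/3$,
$$\sum b_i\ge k\log_{16}\frac{Rv_k}{\sqrt k\,\rho_{3T}}=\frac{3T}{\ln16}>T .$$
Apply Lemma 5.1 with $p=2$.

**(b)** Let $k$ and $g_1,\dots,g_k\in G$ attain the maxima defining $\rho_N$, and let $s_j$ be the corresponding singular values. Put
$$t_j=\ln\frac{Rs_j}{\sqrt k\,\rho_N}.$$
Then $\sum_jt_j=N$. Since $s_1\le L\sqrt k$, we also have $t_j<\Lambda_N$.

Suppose that $j(1+t_j)<20T$ for all $j$. Then $t_j<0$ for $j\ge20T$, and
$$N<\sum_{j\le20T}\min\{\Lambda_N,\ 20T/j\}\le\int_0^{20T}\min\{\Lambda_N,\ 20T/x\}\,dx=20T(1+\ln\Lambda_N).$$
This contradicts the hypothesis. So $j(1+t_j)\ge20T$ for some $j$.

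Take the cube of Lemma 5.2 for this $j$, and put $\delta=\rho_N/(6e)$. Then $a/(3\delta)=e^{1+t_j}$, and
$$\sum_{i\in S}b_i\ge\frac{j(1+t_j)}{7\ln16}\ge T .$$
Lemma 5.1 gives the claim.

**(c)** Fix $k$ and vectors attaining $v_k$. For each $j\le k$, apply Lemmas 5.2 and 5.1 with $T=|S|$ and $\delta=a/3$. This gives
$$Rs_j/\sqrt k\le CA\,(7/j)^\alpha$$
with an absolute constant $C$. Take the geometric mean over $j$ and use $k!\ge(k/e)^k$ to obtain
$$Rv_k/\sqrt k\le CA\,(7e/k)^\alpha .$$
Since $e^{-N/k}k^{-\alpha}\le(\alpha/(eN))^\alpha$ for all $k$, we conclude that $\rho_N\le CA\,(7\alpha/N)^\alpha$. ∎

## 6. Examples

None of the subspaces, matrices or constants in this section, other than $R$ and $\varepsilon$, is known to the methods.

**6.1. The classical estimates.** Since $v_k\le L$,
$$\rho_N\le LR\,\min\{(2eN)^{-1/2},\ e^{-N/n}\}.$$
So Theorem 1 contains both (0.1) and the cutting-plane bound $O(n\ln(LR/\varepsilon))$, for all four problems.

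**6.2. A few steep directions.** Suppose the vectors returned by the oracle have length at most $L$ and lie within distance $l\in(0,L]$ of a $k$-dimensional subspace. They then belong to an ellipsoid with $k$ semi-axes $\sqrt2L$ and all others $\sqrt2\,l$. For this ellipsoid,
$$v_j\le\sqrt2\,l\,(L/l)^{k/j}\quad\text{for all }j .$$
If $N\ge2k\ln(L/l)$, this gives $\rho_N\le lR/\sqrt N$. The number of calls is therefore
$$O\big(1+k\ln(L/l)+(lR/\varepsilon)^2\big).$$
The Lipschitz constant enters only through a logarithm.

**6.3. Decaying axes.** If $G$ is an ellipsoid with semi-axes $s_k\le Lk^{-\alpha}$, then $v_k\le L(e/k)^\alpha$. Hence $\rho_N=O(LR\,N^{-1/2-\alpha})$, with a constant depending only on $\alpha$. The errors after $N$ calls are of order
$$LR\,N^{-1/2-\alpha}\ \text{ on }\mathcal F_0,\qquad L^2R^2N^{-2-2\alpha}\ \text{ on }\mathcal F_1 .$$

**6.4. Smooth functions.** Let $f$ be convex and twice differentiable, with a minimizer in $\{|x|\le R\}$. Suppose that $f''(x)\preceq A$ everywhere, where $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Then $f\in\mathcal F_1$ for the norm $(x^TAx)^{1/2}$, and
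$$v_k^2=(\lambda_1\cdots\lambda_k)^{1/k}\le\operatorname{tr}A/k .$$
Thus $\rho_N^2\le R^2\operatorname{tr}A/N^2$, and Theorem 2 bounds the number of calls by
$$O\Big(1+\big(R^2\operatorname{tr}A/\varepsilon\big)^{1/3}\Big).$$
The computation of 6.2 also gives, simultaneously for all $0\le k<n$, the bound
$$O\Big(1+k\ln\frac{\lambda_1}{\lambda_{k+1}}+R\sqrt{\frac{\lambda_{k+1}}\varepsilon}\Big).$$
Apart from the logarithm, this is how conjugate gradients treat outlying eigenvalues of a quadratic. Here it holds for nonquadratic functions.
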